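# Optimal Regret for Decentralized High-Dimensional Bayesian Optimization with Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal regret of Bayesian optimization when a $d$-dimensional objective is a sum of overlapping Gaussian process factors and only the noisy sum is observed. The regret bound of Hoang et al. (2018) for this problem is of order at least $d^{3/2}\sqrt n$ after $n$ queries and needs an extra condition on posterior variances. We keep their message passing, replace their local acquisition functions by the pieces of one posterior sample, and drop the condition. For discrete inputs and nondegenerate factor priors, the expected regret is $O(d\min\{n,d+\log^2 n\})$. We prove a matching lower bound for every algorithm on every sparse factor graph, for all $n$ and $d$. For continuous inputs and Matérn factors of smoothness $\nu>2$, the optimal regret is $\Theta(d\sqrt n)$ once $n$ exceeds a fixed power of $d$, and the same algorithm attains it on a grid.

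## 1 Introduction

*Bayesian optimization* (BO) searches for the maximizer of an expensive function $f$ by placing a *Gaussian process* (GP) prior on it and using the posterior to choose each query. In high dimensions, both learning $f$ and choosing the query become prohibitive unless $f$ has structure. Kandasamy, Schneider, and Póczos (2015) took $f$ to be a sum of functions of disjoint groups of input components. Hoang et al. (2018) and Rolland et al. (2018) allowed the groups to overlap and selected queries by message passing.

The main guarantee of Hoang et al. is that their DEC-HBO algorithm has sublinear regret on discrete and continuous input spaces. It leaves open how small the regret can be. A factor graph has exponentially many inputs, changing one component can force changes far across the graph, and an observation does not reveal which factor was responsible for its value.

Our starting observation is that independent factors rarely produce many near-ties at once, however they overlap. On a sparse graph with discrete inputs, the inputs within $\Delta$ of the maximum span $O(1+d\Delta)$ directions in expectation, and their expected number is $e^{O(\sqrt{d\Delta})}$. Resolving one direction at gap $\Delta$ costs regret of order $(\log n)/\Delta$. This suggests a cost of $d\log n$ at each of about $\log n$ scales.

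We prove that Thompson sampling, implemented by message passing (Section 3), pays this amount in addition to an initial cost of order $d^2$, and that both costs are unavoidable (Section 4). We then obtain the optimal rate $d\sqrt n$ for continuous inputs. Thompson sampling for additive models is not new (Mutný and Krause 2018). Our contributions are the upper and lower bounds.

## 2 Background and Notations

This section fixes the performance criterion and reviews the known guarantees.

### 2.1 Zeroth-Order Optimization

In iteration $t$, an algorithm picks $x_t$ in a domain $\mathcal D\subseteq\mathbb R^d$ and sees $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. Let $x_*$ maximize $f$, and put $r_t=f(x_*)-f(x_t)$ and $R_n=\sum_{t\le n}r_t$. Expectations are over the prior, the noise, and the algorithm.

We write $\mathcal F_t$ for the first $t$ queries and outputs. The posterior mean and variance of $f(x)$ given $\mathcal F_t$ are $\mu_t(x)$ and $\sigma_t(x)^2$, and $v=\max_x\sigma_0(x)^2$.

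### 2.2 Existing Regret Guarantees

Theorems 2 and 3 of Hoang et al. (2018) bound $R_n$ by $(Cn\beta_n\gamma_n)^{1/2}+O(1)$ with high probability. Here $\gamma_n$ is the sum of the factors' maximum information gains and $\beta_n$ is the exploration parameter. On sparse graphs, each of $C$, $\beta_n$, and $\gamma_n$ is at least of order $d$. Bardou, Thiran, and Begin (2023) derive the guarantee for their decentralized algorithm from these theorems.

For discrete inputs, the analysis of Thompson sampling by Russo and Van Roy (2014) also gives $\sqrt n$ growth. Zhu, Duchi, and Van Roy (2026) separate off an initial cost and show that such a cost is unavoidable in general. Their upper bound is $\tilde O(d\sqrt n+d^2)$ here.

Lai (1987) found the order $\log^2n$ for a fixed number of arms, and Atsidakou et al. (2023) gave finite-time upper bounds. Their bound for linear bandits contains an unevaluated expected inverse gap. Even with that gap controlled by our Lemma 4, it gives no better than $d^2(d+\log n)\log^2n$, and its acquisition function does not decompose over factors. Multi-agent Thompson sampling (Verstraeten et al. 2019) does decompose, but it observes each factor separately.

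For continuous inputs and Matérn kernels, information gain bounds exceed $\sqrt n$ by a power of $n$. Scarlett (2018) proved an $\Omega(\sqrt n)$ lower bound in one dimension. Iwazaki (2025) and Takeno and Iwazaki (2026) reached $\tilde O(\sqrt n)$ with high probability by localizing the information gain. Zheng (2026) obtained expected regret $O(\sqrt{n\log n}\log\log n)$ for $\nu>2$. These results concern a single kernel in a fixed dimension and leave the dependence on $d$ unspecified.

## 3 Problem Formulation

This section states the model and describes the algorithm.

### 3.1 Sparse Factor Graph Representation

We use the model of Hoang et al. (2018), with a known graph and known kernels.

**Assumption 1.** For a family $\mathcal U$ of nonempty, possibly overlapping subsets of $\{1,\dots,d\}$, we have $f(x)=\sum_{I\in\mathcal U}f_I(x^I)$. The $f_I$ are independent centered GPs with kernels $k_I$.

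Theorem 1 needs nothing more. To state rates in $d$, we quantify sparsity.

**Assumption 2.** Every factor has at most $s$ components. Every component belongs to at least one and at most $b$ factors.

Thus $d/s\le|\mathcal U|\le bd$. Cycles are allowed.

### 3.2 Acquisition Function

In iteration $t$, each factor draws a fresh sample $\tilde f_I$ from its prior on its own finite set of local inputs. Let $\tilde y_i=\sum_I\tilde f_I(x_i^I)+\tilde\epsilon_i$ for $i<t$, with fresh noise $\tilde\epsilon_i\sim\mathcal N(0,\sigma^2)$. Let $K$ be the prior covariance matrix of $f$ at the past queries, and define

$$
\alpha=(K+\sigma^2\mathbf I)^{-1}(y-\tilde y),\qquad g_{t,I}(z)=\tilde f_I(z)+\sum_{i<t}\alpha_i\,k_I(z,x_i^I).
$$

By pathwise conditioning (Wilson et al. 2020), $g_t=\sum_Ig_{t,I}$ is an exact posterior sample of $f$. It has the same factor graph as $f$.

### 3.3 Decentralized Thompson Sampling (DEC-TS)

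DEC-TS queries $x_t=\arg\max_xg_t(x)$. The entries of $K$ and $\tilde y$ are sums of local contributions, and the only shared output is the vector $\alpha$. DEC-HBO needs the same kind of aggregation for its posterior means.

The maximization is one run of max-sum on the tables $g_{t,I}$. It is exact on acyclic factor graphs. On other graphs, a junction tree makes it exact at a cost exponential in the treewidth. Like the theorems of Hoang et al., our upper bounds assume exact maximization.

## 4 Order Optimality

We treat discrete inputs first and then reuse the analysis for continuous inputs. In Theorems 2–4, constants may depend on $\sigma$ and on the parameters named in the assumptions, but not on $n$, $d$, or the graph.

**Discrete Input Space.** The following quantity measures how easily the factors produce ties.

**Definition 1.** Let $\mathcal D$ be finite and $\mathcal D^I=\{x^I:x\in\mathcal D\}$. Let $\rho_I(z,z')$ be the standard deviation of $f_I(z)-f_I(z')$. Define

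$$
\Lambda=\sum_{I\in\mathcal U}\ \sum_{\{z,z'\}\subseteq\mathcal D^I:\ \rho_I(z,z')>0}\frac1{\rho_I(z,z')},\qquad N=\sum_{I\in\mathcal U}|\mathcal D^I|.
$$

**Theorem 1.** *Let Assumption 1 hold on a finite domain, with any graph and any kernels. For $n\ge2$, put $L=\log(n^2|\mathcal D|)$ and $\ell=\log(e+\Lambda\sqrt{vL})$. For a universal constant $C$, DEC-TS satisfies*

$$
\mathbb ER_n\le C\Big[\sigma^2\Lambda\big(\log^2n+\ell^2\log n+\ell\sqrt N\big)+N\sqrt{vL}\Big].
$$

Appendix A contains the proof. The regret is therefore $O(\log^2n)$ for every model covered by Theorem 2 of Hoang et al., and the leading coefficient is a sum over factors. The bound is tight under the next assumption, which holds, for example, for a fixed squared exponential or Matérn kernel on a fixed grid.

**Assumption 3.** $\mathcal D=\prod_i\mathcal D_i$ with $2\le|\mathcal D_i|\le p$. Each kernel matrix $(k_I(z,z'))_{z,z'\in\mathcal D^I}$ has its eigenvalues in $[\lambda_-,\lambda_+]\subset(0,\infty)$.

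**Theorem 2.** *Under Assumptions 1–3, there are constants $c,C>0$ such that, for all $d\ge1$ and $n\ge2$,*

$$
\begin{aligned}
\mathbb ER_n&\le C\,d\min\{n,\ d+\log^2n\}&&\text{for DEC-TS},\\
\mathbb ER_n&\ge c\,d\min\{n,\ d+\log^2n\}&&\text{for every algorithm}.
\end{aligned}
$$

Appendix B contains the proof. The lower bound holds for each admissible graph and prior, so DEC-TS is within a constant factor of the Bayes-optimal policy on every one of them.

**Remark.** Hoang et al. use a further condition, stated in the appendix proof of their Theorem 2. Along every query sequence, a factor's posterior variance must be at most a constant times what it would be if that factor were observed separately. Consider repeating one input at which $f_I$ has variance $v_1>0$ and the other factors have total variance $v_2>0$. The first posterior variance stays above $v_1v_2/(v_1+v_2)$, while the second is at most $\sigma^2/t$ after $t$ queries. The condition therefore fails for such models. We do not use it.

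**Continuous Input Space.** We now run DEC-TS on the uniform grid of spacing $1/\lceil n^{1/4}\rceil$, endpoints included. Regret is still measured against the maximum over the whole cube.

**Assumption 4.** $\mathcal D=[0,1]^d$, and each $k_I$ is a Matérn kernel with unit variance, a fixed length-scale, and a fixed smoothness $\nu>2$.

**Theorem 3.** *Let Assumptions 1, 2, and 4 hold, and fix $\kappa>2+2\max\{s/\nu,\ 3/(\nu-2)\}$. There is a constant $C$, depending also on $\kappa$, such that DEC-TS satisfies $\mathbb ER_n\le Cd\sqrt n$ whenever $n\ge d^\kappa$.*

**Theorem 4.** *Under Assumptions 1, 2, and 4, there is $c>0$ such that every algorithm satisfies $\mathbb ER_n\ge c\,d(\sqrt n+\min\{n,d\})$ for all $n$ and $d$.*

Appendices C and D contain the proofs. Theorem 4 also shows that Theorem 3 cannot hold for any $\kappa<2$.

## 5 Conclusion

This paper has identified the optimal expected regret on sparse factor graphs: $d\min\{n,d+\log^2n\}$ for discrete inputs, and $d\sqrt n$ for smooth Matérn factors when $n\ge d^\kappa$. One maximization by message passing per query attains both rates.

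The guarantees are for the posterior-sample acquisition function, and we make no claim about the one in DEC-HBO. Markov's inequality turns them into bounds holding with probability $1-\delta$ at the price of a factor $1/\delta$. Some polynomial dependence on $1/\delta$ is unavoidable for Thompson sampling (Takeno and Iwazaki 2026). For continuous inputs, we have not settled other kernels or the range $n<d^\kappa$.

## References

Atsidakou, A.; Kveton, B.; Katariya, S.; Caramanis, C.; and Sanghavi, S. 2023. Finite-time logarithmic Bayes regret upper bounds. In *Proc. NeurIPS*.

Bardou, A.; Thiran, P.; and Begin, T. 2023. Relaxing the additivity constraints in decentralized no-regret high-dimensional Bayesian optimization. arXiv:2305.19838.

Beier, R., and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35(4).

Bogachev, V. I. 1998. *Gaussian Measures*. AMS.

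Da Costa, N.; Pförtner, M.; Da Costa, L.; and Hennig, P. 2023. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886.

Haussler, D., and Long, P. M. 1995. A generalization of Sauer's lemma. *J. Combin. Theory Ser. A* 71.

Hoang, T. N.; Hoang, Q. M.; Ouyang, R.; and Low, K. H. 2018. Decentralized high-dimensional Bayesian optimization with factor graphs. In *Proc. AAAI*. arXiv:1711.07033.

Iwazaki, S. 2025. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In *Proc. NeurIPS*.

Kanagawa, M.; Hennig, P.; Sejdinovic, D.; and Sriperumbudur, B. K. 2018. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.

Kandasamy, K.; Schneider, J.; and Póczos, B. 2015. High dimensional Bayesian optimisation and bandits via additive models. In *Proc. ICML*.

Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15(3).

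Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

Mulmuley, K.; Vazirani, U. V.; and Vazirani, V. V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7.

Mutný, M., and Krause, A. 2018. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. In *Proc. NeurIPS*.

Pajor, A. 1985. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Rolland, P.; Scarlett, J.; Bogunovic, I.; and Cevher, V. 2018. High-dimensional Bayesian optimization via additive models with overlapping groups. In *Proc. AISTATS*.

Russo, D., and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Math. Oper. Res.* 39(4).

Russo, D., and Van Roy, B. 2016. An information-theoretic analysis of Thompson sampling. *JMLR* 17.

Scarlett, J. 2018. Tight regret bounds for Bayesian optimization in one dimension. In *Proc. ICML*.

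Takeno, S., and Iwazaki, S. 2026. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Verstraeten, T.; Bargiacchi, E.; Libin, P. J. K.; Helsen, J.; Roijers, D. M.; and Nowé, A. 2019. Multi-agent Thompson sampling for bandit applications with sparse neighbourhood structures. arXiv:1911.10120.

Wilson, J. T.; Borovitskiy, V.; Terenin, A.; Mostowsky, P.; and Deisenroth, M. P. 2020. Efficiently sampling functions from Gaussian process posteriors. In *Proc. ICML*.

Zheng, Y. 2026. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

Zhu, Y.; Duchi, J. C.; and Van Roy, B. 2026. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

## Appendix A: Proof of Theorem 1

We may assume $v>0$. Merge local inputs with $\rho_I(z,z')=0$ into one *label*, and merge inputs that have the same label in every factor. This leaves the regret unchanged and does not increase the bound. Distinct inputs now have distinct values almost surely.

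Write $f(x)=\langle\theta,\phi(x)\rangle$, where $\theta\sim\mathcal N(0,\mathbf I_N)$ and $\phi(x)$ concatenates one block $\phi_I(x^I)$ per factor. Let $\pi_t$ be the law of $x_*$ given $\mathcal F_{t-1}$, and put

$$
\mathcal A_\Delta=\{x:f(x_*)-f(x)\le\Delta\},\qquad D_t=r_t+g_t(x_t)-g_t(x_*),\qquad \Delta_j=2^{3-j}\sqrt{vL}.
$$

Then $D_t\ge r_t$. Given $\mathcal F_{t-1}$, the functions $f$ and $g_t$ are i.i.d. *Swapping* them preserves the joint law, exchanges $x_*$ with $x_t$, and fixes $D_t$.

**Lemma 1.** *Choose numbers $M_j$ with $\mathbb E|\mathcal A_{\Delta_j}|\le M_j\le|\mathcal D|$, and let $u_j=\Delta_j^2/(64\log(n^2M_j))$, so that $u_j\ge4^{-j}v$. Let $q_j$ count the $t\le n$ with $x_t\in\mathcal A_{\Delta_j}\setminus\{x_*\}$ and $\sigma_{t-1}(x_t)^2>u_j$. For every $J\ge0$,*

$$
\sum_{t\le n}\mathbb E[D_t;\,D_t>\Delta_J]\le8\Delta_0+2\sum_{0\le j<J}\Delta_j\,\mathbb Eq_j.
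$$

*Proof.* Fix $t$ and $j$. The set $\mathcal L=\{x:\pi_t(x)\ge1/(nM_j)\}$ is determined by $\mathcal F_{t-1}$ and has at most $nM_j$ elements. Given $\mathcal F_{t-1}$ and $f$, the query $x_t$ has law $\pi_t$. Hence

$$
\Pr(D_t\le\Delta_j,\ x_t\notin\mathcal L)\le\Pr(x_t\in\mathcal A_{\Delta_j}\setminus\mathcal L)\le\frac{\mathbb E|\mathcal A_{\Delta_j}|}{nM_j}\le\frac1n.
$$

Swapping gives $\Pr(D_t\le\Delta_j,\ x_*\notin\mathcal L)\le1/n$.

Given $\mathcal F_{t-1}$, we have $(f-g_t)(x)\sim\mathcal N(0,2\sigma_{t-1}(x)^2)$. By a union bound, with probability at least $1-1/n$,

$$
|(f-g_t)(x)|\le2\sqrt{\log(n^2M_j)}\,\sigma_{t-1}(x)\quad\text{for all }x\in\mathcal L.
$$

Now $D_t=(f-g_t)(x_*)-(f-g_t)(x_t)$. Outside the three exceptional events, $\Delta_j/2<D_t\le\Delta_j$ thus forces the posterior variance at $x_*$ or at $x_t$ to exceed $u_j$. Swapping again,

$$
\Pr(\Delta_j/2<D_t\le\Delta_j)\le\frac3n+2\Pr\big(0<D_t\le\Delta_j,\ \sigma_{t-1}(x_t)^2>u_j\big).
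$$

On the last event, $t$ is counted by $q_j$. Multiplying by $\Delta_j$ and summing over $t$ and $j<J$ gives at most $6\Delta_0+2\sum_{j<J}\Delta_j\mathbb Eq_j$.

Finally, $\Pr(D_t>z)\le|\mathcal D|e^{-z^2/(16v)}$. Integrating this tail gives

$$
\mathbb E[D_t;D_t>\Delta_0]\le|\mathcal D|e^{-4L}(\Delta_0+8v/\Delta_0)\le2\Delta_0/n.\qquad\square
$$

Let $\dim_w(\mathcal A)$ be the least dimension of a linear subspace lying within squared distance $w$ of $\phi(x)$ for every $x\in\mathcal A$. The next lemma is a variant of the standard elliptical potential count (Lattimore and Szepesvári 2020, Chapter 19). It is deterministic, so $\mathcal A$ may depend on $f$.

**Lemma 2.** *For any query sequence and $u>0$, let $q$ count the $t\le n$ with $x_t\in\mathcal A$ and $\sigma_{t-1}(x_t)^2>u$. If $u\ge v$, then $q=0$. Otherwise,*

$$
q\le(1+\sigma^2/u)\min\big\{|\mathcal A|,\ 4\dim_{u/6}(\mathcal A)\log(2v/u)\big\}.
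$$

*Proof.* Posterior variances never exceed $v$. After $m$ observations at an input, its variance is at most $\sigma^2/m$. This gives the bound involving $|\mathcal A|$.

Let $k=\dim_{u/6}(\mathcal A)$. If $k=0$, then $q=0$, so assume $k\ge1$. Put $\lambda=\sigma^2+u$, and let $G$ be the Gram matrix of the $q$ counted features. Discarding the other observations and raising the noise variance to $\lambda$ can only increase posterior variances. Successive Schur complements therefore give

$$
\log\det(\mathbf I+G/\lambda)\ge q\log(1+u/\lambda)\ge(qu/\lambda)\log2.
$$

Projecting the features onto the subspace and its complement gives $G=G_1+G_2$. Both parts are positive semidefinite, with $\operatorname{rank}G_1\le k$, $\operatorname{tr}G_1\le qv$, and $\operatorname{tr}G_2\le qu/6$. By concavity of $\log\det$,

$$
\log\det(\mathbf I+G/\lambda)\le k\log\Big(1+\frac{qv}{k\lambda}\Big)+\frac{qu}{6\lambda}.
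$$

With $z=qu/(k\lambda)$, the two displays yield $z/2\le\log(1+zv/u)\le\log(2v/u)+z/4$. Hence $z\le4\log(2v/u)$. $\square$

A *cube of order $k$* is a choice of $k$ distinct factors and an unordered pair of distinct labels for each. A set $\mathcal A$ *shatters* the cube if each of the $2^k$ label combinations occurs in some $x\in\mathcal A$. The following is a multivalued form of the lemma of Pajor (1985); see also Haussler and Long (1995).

**Lemma 3.** *A nonempty set $\mathcal A$ of label vectors shatters at least $|\mathcal A|$ cubes, counting the cube of order zero.*

*Proof.* We use induction on the number of factors. The case of no factors is immediate. Split $\mathcal A$ into classes according to the label of the first factor. By induction, each class shatters at least as many cubes on the remaining factors as it has elements.

Suppose such a cube is shattered by exactly $m\ge1$ classes. Then $\mathcal A$ shatters this cube and its $\binom m2$ extensions by a pair of those classes' labels. All cubes obtained this way are distinct, and $1+\binom m2\ge m$. $\square$

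We now bound the probability of shattering. For cubes of order one, the argument is that of the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987; Beier and Vöcking 2006).

**Lemma 4.** *For every $\Delta>0$,*

$$
\mathbb E|\mathcal A_\Delta|\le\sum_{k\ge0}\frac{(\Lambda\Delta)^k}{(k!)^2}\le e^{2\sqrt{\Lambda\Delta}},\qquad\mathbb E\dim_0(\mathcal A_\Delta)\le1+\Lambda\Delta.
$$

*Proof.* Fix a cube of order $k\ge1$, with pairs $\{z_I,z_I'\}$, and condition on all factors outside it. The variables $\xi_I=f_I(z_I)-f_I(z_I')$ remain independent Gaussians with standard deviations $\rho_I=\rho_I(z_I,z_I')$.

Index the label combinations by $e\in\{0,1\}^k$. We may assume that all of them occur in $\mathcal D$, since otherwise the cube is never shattered. Let $G(e)$ be the maximum of the sum of the outside factors over inputs with combination $e$. The maximum of $f$ over those inputs is

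$$
G(e)+\langle\xi,e\rangle+\sum_If_I(z_I').
$$

If $\mathcal A_\Delta$ shatters the cube, then $\xi$ lies in the convex set $B$ of vectors for which $e\mapsto G(e)+\langle\xi,e\rangle$ has oscillation at most $\Delta$.

For $\xi,\xi'\in B$, the function $e\mapsto\langle\xi-\xi',e\rangle$ has oscillation $\|\xi-\xi'\|_1\le2\Delta$. So $(B-B)/2$ lies in the $\ell_1$ ball of radius $\Delta$. The Brunn–Minkowski inequality gives

$$
\operatorname{vol}B\le\operatorname{vol}\big((B-B)/2\big)\le(2\Delta)^k/k!.
$$

The density of $\xi$ is at most $\prod_I(\sqrt{2\pi}\rho_I)^{-1}$. The cube is therefore shattered with probability at most $(\Delta^k/k!)\prod_I\rho_I^{-1}$. Summed over all cubes of order $k$, the products $\prod_I\rho_I^{-1}$ total at most $\Lambda^k/k!$. Lemma 3 now gives the series, which is at most $\big(\sum_k(\Lambda\Delta)^{k/2}/k!\big)^2=e^{2\sqrt{\Lambda\Delta}}$.

For $x\in\mathcal A_\Delta$, the vector $\phi(x)-\phi(x_*)$ lies in the span of the block vectors $\phi_I(z)-\phi_I(z')$ belonging to shattered cubes of order one. The expected number of these cubes is at most $\Lambda\Delta$. $\square$

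*Main Proof.* Apply Lemma 1 with $J=\lceil\log_2n\rceil$ and $M_j=\min\{|\mathcal D|,e^{2\sqrt{\Lambda\Delta_j}}\}$. Since $n\Delta_J\le\Delta_0$,

$$
\mathbb ER_n\le9\Delta_0+2\sum_{j<J}\Delta_j\mathbb Eq_j,\qquad\text{and}\qquad\frac1{u_j}\le\frac{128(\log n+\sqrt{\Lambda\Delta_j})}{\Delta_j^2}.
$$

First suppose $\Lambda\Delta_j\le1$. Lemma 4 gives $\mathbb E|\mathcal A_{\Delta_j}\setminus\{x_*\}|\le2\Lambda\Delta_j$. The cardinality bound of Lemma 2 then yields

$$
\Delta_j\mathbb Eq_j\le2\Delta_j+256\sigma^2\Lambda(1+\log n).
$$

These scales contribute $O(\Delta_0+\sigma^2\Lambda\log^2n)$.

Now suppose $\Lambda\Delta_j>1$, which implies $j+1=O(\ell)$. Here $\mathbb E\dim_0(\mathcal A_{\Delta_j})\le\min\{N,2\Lambda\Delta_j\}$ and $\log(2v/u_j)\le2(j+1)$. The dimension bound of Lemma 2 yields

$$
\Delta_j\mathbb Eq_j\le C(j+1)\left[N\Delta_j+\sigma^2\Lambda\log n+\sigma^2\Lambda\min\Big\{\frac N{\sqrt{\Lambda\Delta_j}},\sqrt{\Lambda\Delta_j}\Big\}\right].
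$$

The minimum is at most $\sqrt N$ and decays geometrically on both sides of $\Lambda\Delta_j=N$. The three terms thus sum to $O(N\Delta_0)$, $O(\sigma^2\Lambda\ell^2\log n)$, and $O(\sigma^2\Lambda\ell\sqrt N)$, respectively. $\square$

## Appendix B: Proof of Theorem 2

The lower bound finds order $d$ one-dimensional problems inside any sparse graph. The two lemmas below also apply to continuous inputs. In the discrete case, rename values so that $0,1\in\mathcal D_i$.

Write $x^{(i)}$ for component $i$ of $x$, and $\partial i$ for the other components that share a factor with $i$. Let $\mathcal U_i$ be the set of factors meeting $\{i\}\cup\partial i$, so $|\mathcal U_i|\le b^2s$. Greedy selection gives a set $\mathcal V$ of at least $d/(bs)$ components, no two of which share a factor.

Call $i$ *pinned* if, at every input, setting the components in $\partial i$ to $0$ does not decrease $f$. Let $\psi_i(z)$ be the value of $\sum_{I\ni i}f_I$ when component $i$ equals $z$ and those in $\partial i$ equal $0$. The *local regret* of $x$ at $i$ is $\max\psi_i-\psi_i(x^{(i)})$.

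**Lemma 5.** *For every $x$, the gap $f(x_*)-f(x)$ is at least the sum of the local regrets of $x$ at the pinned $i\in\mathcal V$.*

*Proof.* Set the neighbors of every pinned $i\in\mathcal V$ to $0$. This does not decrease $f$ and changes no component in $\mathcal V$. Then move each such $i$ to a maximizer of $\psi_i$. These moves affect disjoint sets of factors, so their gains add. $\square$

**Lemma 6.** *For every algorithm, $\mathbb Ef(x_t)\le\sqrt{v(t-1)}$.*

*Proof.* Work in the reproducing kernel Hilbert space (RKHS) of $f$, with feature map $\phi$ and posterior covariance operators $0\preceq\Sigma_t\preceq\mathbf I$. The means $\mu_t$ form a martingale with increments

$$
\Sigma_{t-1}\phi(x_t)\,\frac{y_t-\mu_{t-1}(x_t)}{\sigma_{t-1}(x_t)^2+\sigma^2}.
$$

Since $\|\Sigma_{t-1}\phi(x_t)\|^2\le\sigma_{t-1}(x_t)^2$, each increment has expected squared norm at most $1$. Hence $\mathbb E\|\mu_{t-1}\|^2\le t-1$. The claim follows from $\mathbb Ef(x_t)=\mathbb E\mu_{t-1}(x_t)\le\sqrt v\,\mathbb E\|\mu_{t-1}\|$. $\square$

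We also use two standard testing facts (Lattimore and Szepesvári 2020, Chapters 14–15). Let $P,P'$ be the laws of the first $n$ queries and outputs under fixed objectives $f,f'$. Then

$$
\mathrm{KL}(P\|P')=\frac1{2\sigma^2}\mathbb E_P\sum_{t\le n}(f-f')(x_t)^2,\qquad\int\min(dP,dP')\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.
$$

Suppose the local regrets at $i$ under $f$ and $f'$ add up to at least $\eta$ at every input. Their expected cumulative values $Q,Q'$ then satisfy

$$
Q+Q'\ge\tfrac12n\eta\,e^{-\mathrm{KL}(P\|P')}.\tag{1}
$$

*Main Proof.* For the upper bound, the assumptions make $N$, $v$, $\Lambda$, and $\log|\mathcal D|$ all $O(d)$. Hence $L$ and $\ell^4$ are $O(d+\log n)$. Using $\ell^2\log n\le\ell^4+\log^2n$ and $\ell\sqrt N\le\ell^2+N$ in Theorem 1 gives $\mathbb ER_n=O(d^2+d\log^2n)$. Moreover, $\mathbb Er_t\le2\mathbb E\max f\le2\sqrt{2v\log|\mathcal D|}=O(d)$, which gives $O(dn)$.

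For the lower bound, fix $i\in\mathcal V$ and a factor $I_0\ni i$. We may realize the prior as

$$
f_{I_0}=f^0_{I_0}+\xi\,\mathbf 1\{x^{(i)}=1\},\qquad\xi\sim\mathcal N\big(0,\lambda_-/(2p^s)\big),
$$

where $f^0_{I_0}$ is an independent Gaussian vector with covariance eigenvalues in $[\lambda_-/2,\lambda_+]$. Put $f^0_I=f_I$ for the other factors.

Define targets $P_I=-\sum_{j\in I\setminus\{i\}}\mathbf 1\{x^{(j)}\ne0\}$ for $I\ni i$, and $P_I=0$ for the other $I\in\mathcal U_i$. Let $\varepsilon=1/(4b^2s)$, and let $E$ be the event that $\|f^0_I-P_I\|_\infty\le\varepsilon$ for all $I\in\mathcal U_i$. This event involves boundedly many Gaussian coordinates, with covariance eigenvalues bounded above and below. So $\Pr(E)\ge c$.

On $E$, resetting a nonzero configuration of $\partial i$ gains at least $1-2\varepsilon b^2s>0$, so $i$ is pinned for every $\xi$. Condition on $f^0$ in $E$. The margin $F=\psi_i(1)-\max_{z\ne1}\psi_i(z)$ equals $\xi$ plus a constant of absolute value at most $1$. Its density is therefore bounded below on $[-1,1]$.

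Compare $F=-z$ with $F=z$, for $0<z\le1$. The local regrets are at least $z\mathbf 1\{x^{(i)}=1\}$ and $z\mathbf 1\{x^{(i)}\ne1\}$, respectively. So (1) applies with $\eta=z$. The objectives differ by $2z\mathbf 1\{x^{(i)}=1\}$, which gives $\mathrm{KL}\le2zQ/\sigma^2$.

Put $y=2z(Q+Q')/\sigma^2$. Then (1) yields $ye^y\ge nz^2/\sigma^2$. Since $e^{2y}\ge1+ye^y$,

$$
\int_0^1(Q+Q')\,dz\ge\int_0^1\frac{\sigma^2}{4z}\log\Big(1+\frac{nz^2}{\sigma^2}\Big)dz\ge\frac{\sigma^2}{16}\log^2\Big(1+\frac n{\sigma^2}\Big).
$$

Averaging over $f^0$ and summing over $\mathcal V$ with Lemma 5 gives $\mathbb ER_n\ge cd\log^2(1+n)$ for all $n\ge1$.

Taking $n=1$ shows $\mathbb Ef(x_*)\ge c_1d$, because $\mathbb Ef(x_1)=0$. Lemma 6 and $v=O(d)$ then give $\mathbb Er_t\ge c_1d/2$ whenever $t-1\le c_2d$. Thus $\mathbb ER_n\ge cd\min\{n,d\}$. The average of the two lower bounds proves the claim. $\square$

## Appendix C: Proof of Theorem 3

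We use two known properties of a Matérn process on $[0,1]^k$ with $\nu>2$.

- Its paths are $C^2$ (Da Costa et al. 2023). Their $C^2$ norm has finite mean by Fernique's theorem (Bogachev 1998).
- Its RKHS is the Sobolev space $H^{\nu+k/2}$ (Kanagawa et al. 2018), which contains all polynomials.

By the second property and the Cauchy–Schwarz inequality, there is a constant $\tau>0$ such that $k_I(z,z')-\tau^2(1+\langle z,z'\rangle)\succeq k_I(z,z')/2$ as kernels. We may therefore write

$$
f_I(z)=\bar f_I(z)+\zeta_I+\langle\xi_I,z\rangle,\tag{2}
$$

where $\zeta_I$ and the coordinates of $\xi_I$ are independent $\mathcal N(0,\tau^2)$ variables, independent of $\bar f_I$.

The next lemma takes the place of Lemma 4. Zheng (2026) proved a related bound on near-optimal cells in fixed dimension. We need the explicit dependence on dimension, and obtain it with the change of variables of Minty (1962). A *cell of side $h$* is a cube $o+[0,h)^k$ with $o\in h\mathbb Z^k$.

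**Lemma 7.** *Let $G$ be any function on a finite set $\mathcal Z\subseteq[0,1]^k$, and let $\xi\sim\mathcal N(0,\tau^2\mathbf I_k)$. For each cell with corner $o$ that meets $\mathcal Z$, let $\Gamma_\xi(o)$ be the maximum of $G+\langle\xi,\cdot\rangle$ on $\mathcal Z$ minus its maximum in that cell. For all $T>0$,*

$$
\mathbb E\sum_oe^{-\Gamma_\xi(o)/T}\le\left[\Big(3+\frac{\sqrt{2\pi T}}h\Big)\Big(1+\frac1{\sqrt{2\pi}\,\tau}\Big)\right]^k.
$$

*Proof.* Fix $w\in\mathbb R^k$ and two corners $o,o'$, with $o-o'=hl$. Let $z,z'$ be the best points of their cells for the slopes $w-o$ and $w-o'$, respectively. Comparing each point with the other gives

$$
\Gamma_{w-o}(o)+\Gamma_{w-o'}(o')\ge\langle o-o',z-z'\rangle\ge h^2\sum_i|l_i|(|l_i|-1).
$$

Choose $o'$ to minimize $\Gamma_{w-o'}(o')$. The left side is then at most $2\Gamma_{w-o}(o)$, so

$$
\sum_oe^{-\Gamma_{w-o}(o)/T}\le\Big(\sum_{l\in\mathbb Z}e^{-h^2|l|(|l|-1)/(2T)}\Big)^k\le\big(3+\sqrt{2\pi T}/h\big)^k.
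$$

Let $\varphi$ be the density of $\xi$. In the expectation of the term indexed by $o$, substitute $\xi=w-o$. The claim follows from the last display and

$$
\int\sup_{o\in[0,1]^k}\varphi(w-o)\,dw=\big(1+1/(\sqrt{2\pi}\tau)\big)^k.\qquad\square
$$

In the next lemma, $\mathcal A_\Delta$ is the near-optimal set of $f$ restricted to the grid.

**Lemma 8.** *For all $\Delta,w>0$,*

$$
\mathbb E\dim_w(\mathcal A_\Delta)\le Cd\Big(1+\min\{1,\sqrt\Delta\}\,(d/w)^{1/(2\nu)}\Big)^s.
$$

*Proof.* Fix $h\in(0,1]$ and a factor $I$. By (2), the function $z\mapsto\max_{x:x^I=z}f(x)$ is $\langle\xi_I,z\rangle$ plus an independent function. Apply Lemma 7 with $T=\Delta$, and note that there are at most $(1+1/h)^s$ cells. The projection of $\mathcal A_\Delta$ onto $I$ thus meets at most $C(1+\min\{1,\sqrt\Delta\}/h)^s$ cells in expectation.

Represent $\phi_I(z)$ as $\omega\mapsto e^{\mathrm i\langle\omega,z\rangle}$ in $L^2$ of the Matérn spectral density, which is at most $C\|\omega\|^{-2\nu-|I|}$. On a cell, use tensor Lagrange interpolation of coordinate degree $\lceil\nu\rceil$ at equally spaced nodes. Its weights are bounded, and it reproduces polynomials of total degree at most $\lceil\nu\rceil$. By Taylor's theorem, its error on $e^{\mathrm i\langle\omega,\cdot\rangle}$ is at most $C\min\{1,(h\|\omega\|)^{\lceil\nu\rceil+1}\}$.

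Squaring and integrating shows that, throughout the cell, $\phi_I(z)$ is within squared distance $Ch^{2\nu}$ of the span of boundedly many node features. Collect these features over all factors and all cells met. Their span is within squared distance $C_0dh^{2\nu}$ of every $\phi(x)$ with $x\in\mathcal A_\Delta$. Projecting it onto the span of the grid features increases neither its dimension nor these distances. Take $h=\min\{1,(w/(C_0d))^{1/(2\nu)}\}$. $\square$

*Main Proof.* Put $a=\max\{s/\nu,3/(\nu-2)\}$. Since $(1+a)/\kappa<1/2$ and $d\le n^{1/\kappa}$,

$$
d^{1+a}\log^An=O(\sqrt n)\quad\text{for every fixed }A.\tag{3}
$$

We may assume that $n$ exceeds any given constant, because $\mathbb ER_n=O(dn)$.

Round the continuous maximizer to the grid. Its boundary coordinates do not move, and the partial derivatives in its other coordinates vanish. By Taylor's theorem, the loss is at most $Cn^{-1/2}\sum_I\|f_I\|_{C^2}$. Discretization therefore costs $O(d\sqrt n)$ in expectation over all iterations.

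From now on, $\mathcal D$, $x_*$, and the regrets refer to the grid, with the notation of Appendix A. We have $v=|\mathcal U|=\Theta(d)$, $L=O(d\log n)$, and $1\le\Delta_0=O(d\sqrt{\log n})$. Let $J$ be the largest index with $\Delta_J\ge d\log^2n/\sqrt n$. Then $J=O(\log n)$ and $\Delta_J<2d\log^2n/\sqrt n\le1$.

*Step 1: large gaps and large variances.* Take $M_j=|\mathcal D|$, so $u_j=4^{-j}v$. Let $\bar q_j\ge q_j$ count the $t\le n$ with $x_t\in\mathcal A_{\Delta_j}$ and $\sigma_{t-1}(x_t)^2>u_j$. Lemmas 2 and 8 give

$$
\Delta_j\mathbb E\bar q_j\le Cd\,(j+1)K_j\Big(\Delta_j+\frac L{\Delta_j}\Big),\qquad K_j=\Big(1+\min\{1,\sqrt{\Delta_j}\}\,(\Delta_0/\Delta_j)^{1/\nu}\Big)^s.
$$

Let $\Delta^\circ=\Delta_0^{-2/(\nu-2)}$. If $\Delta_j\le\Delta^\circ$, then $K_j\le2^s$. The terms of this kind with $j<J$ sum to $O(dL\log n/\Delta_J)=O(d\sqrt n)$.

If $\Delta_j>\Delta^\circ$, then $K_j\le2^s\Delta_0^{s/\nu}$, and also $K_j/\Delta_j\le2^s\Delta_0^a$. The latter is immediate for $\Delta_j\ge1$. On $[\Delta^\circ,1]$, the ratio is at most $2^s\Delta_0^{s/\nu}\Delta_j^{s(1/2-1/\nu)-1}$. This is a power of $\Delta_j$, and its values at the two endpoints are at most $2^s\Delta_0^a$. These terms therefore sum to $O(d(\Delta_0+L)\Delta_0^a\log^2n)$. By (3),

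$$
\sum_{j<J}\Delta_j\mathbb E\bar q_j=O(d\sqrt n).
$$

Define $Z_t=\max\{r_t,\ 4\sqrt L\,\sigma_{t-1}(x_t)\}$, and suppose $Z_t>\Delta_J$. If $Z_t=r_t$, then $D_t\ge Z_t$ and Lemma 1 applies. Otherwise $Z_t\in(\Delta_j/2,\Delta_j]$ for some $j<J$, and $t$ is counted by $\bar q_j$. Hence

$$
\sum_{t\le n}\mathbb E[Z_t;\,Z_t>\Delta_J]=O(d\sqrt n).\tag{4}
$$

*Step 2: the remaining regret.* We localize the trace argument of Russo and Van Roy (2016). As $x_t$ and $x_*$ have the same conditional law, $\mathbb Er_t=\mathbb E(f-\mu_{t-1})(x_*)$. Define

$$
\mathcal G=\big\{x:\ g_t(x_t)-g_t(x)\le\Delta_J,\ \ 4\sqrt L\,\sigma_{t-1}(x)\le\Delta_J\big\}.
$$

Swapping turns the event $\{x_*\notin\mathcal G\}$ into $\{Z_t>\Delta_J\}$. For each fixed $x$, the expected positive part of $(f-\mu_{t-1})(x)-\sqrt{2L}\,\sigma_{t-1}(x)$ is at most $\sqrt v\,e^{-L}$. Therefore

$$
\mathbb E[(f-\mu_{t-1})(x_*);\,x_*\notin\mathcal G]\le\mathbb E[Z_t;\,Z_t>\Delta_J]+\sqrt v/n^2.\tag{5}
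$$

Let $\vartheta_x=\mathbb E[\theta\mid\mathcal F_{t-1},x_*=x]-\mathbb E[\theta\mid\mathcal F_{t-1}]$, taken to be $0$ when $\pi_t(x)=0$. Given $\mathcal F_{t-1}$ and $g_t$, the contribution of $\{x_*\in\mathcal G\}$ is $\operatorname{tr}B$, where

$$
B_{x,x'}=\sqrt{\pi_t(x)\pi_t(x')}\,\langle\vartheta_x,\phi(x')\rangle,\qquad x,x'\in\mathcal G.
$$

If $Y$ is Gaussian with covariance at most $\lambda\mathbf I$, the Donsker–Varadhan inequality applied to linear functions of $Y$ gives

$$
\mathbb E\|\mathbb E[Y\mid X]-\mathbb EY\|^2\le2\lambda\,\mathrm I(X;Y),
$$

where $\mathrm I$ denotes mutual information. We apply this twice with $X=x_*$, conditionally on $\mathcal F_{t-1}$.

Taking $Y=\theta$ gives $\sum_x\pi_t(x)\|\vartheta_x\|^2\le2\log|\mathcal D|\le2L$. Next take $Y=f(x')+\epsilon_t$, whose variance is at most $1+\sigma^2$ for $x'\in\mathcal G$, and sum with weights $\pi_t(x')$. Writing $H_t$ for the conditional entropy $H(x_*\mid\mathcal F_t)$, we obtain

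$$
\mathbb E\|B\|_F^2\le2(1+\sigma^2)(H_{t-1}-H_t).
$$

Set $w=1/(n\log n)$ and $k=\dim_w(\mathcal G)$. Since $1+a\ge(\nu+1)/(\nu-2)$, relation (3) gives $\Delta_J^\nu d/w=O(1)$. As $g_t$ has the law of $f$, Lemma 8 yields $\mathbb Ek=O(d)$.

Project each $\phi(x')$ onto a subspace attaining $k$. This writes $B=B_1+B_2$ with $\operatorname{rank}B_1\le k$, where both $\|B_2\|_F$ and $|\operatorname{tr}B_2|$ are at most $\sqrt{2wL}$. Using $\operatorname{tr}B_1\le\sqrt k\,\|B_1\|_F$,

$$
\operatorname{tr}B\le\sqrt k\,\|B\|_F+(\sqrt k+1)\sqrt{2wL}.
$$

By Cauchy–Schwarz, $\mathbb E\operatorname{tr}B\le C\sqrt{d(H_{t-1}-H_t)}+Cd/\sqrt n$. Together with (4) and (5),

$$
\mathbb ER_n\le Cd\sqrt n+C\sum_{t\le n}\sqrt{d(H_{t-1}-H_t)}.\tag{6}
$$

*Step 3: bounding entropy by regret.* For any $T>0$, the Gibbs variational inequality applied to $\pi_t$ gives

$$
H_{t-1}\le\mathbb E\log\sum_xe^{-(f(x_*)-f(x))/T}+\mathbb Er_t/T.
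$$

By (2), with one factor chosen for each component, $f$ is $\langle\xi,x\rangle$ plus an independent function, where $\xi\sim\mathcal N(0,\tau^2\mathbf I_d)$. Apply Jensen's inequality and Lemma 7 in dimension $d$, with $h$ equal to the grid spacing. The first term is then at most $d\log(C(1+\sqrt T\,n^{1/4}))$.

For $m\le n$, take $T=m^{-1/2}$ and average over $t\le m$. Since $H_t$ is nonincreasing,

$$
H_m\le Cd\,(1+\log(n/m))+\mathbb ER_n/\sqrt m.
$$

In the sum in (6), the term $t=1$ is at most $\sqrt{dL}=O(d\sqrt n)$. The terms with $m<t\le2m$ total at most $\sqrt{dmH_m}$. Summing over powers of two $m\le n$ gives

$$
\mathbb ER_n\le Cd\sqrt n+C\sqrt{d\sqrt n\;\mathbb ER_n}.
$$

Since $\mathbb ER_n$ is finite, it is $O(d\sqrt n)$. $\square$

## Appendix D: Proof of Theorem 4

We use the notation of Appendix B. Fix $i\in\mathcal V$ and $I_0\ni i$. By (2), write $f_{I_0}=f^0_{I_0}+\xi x^{(i)}+\zeta$, with independent $\xi,\zeta\sim\mathcal N(0,\tau^2)$. Put $f^0_I=f_I$ for the other factors. Each $f^0_I$ has $C^2$ paths and a kernel dominating $k_I/2$, so its RKHS contains the polynomials.

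For $I\ni i$, define the targets

$$
P_I=-\sum_{j\in I\setminus\{i\}}x^{(j)}-\mathbf 1\{I=I_0\}\,(x^{(i)}-\tfrac12)^2,
$$

and let $P_I=0$ for the other $I\in\mathcal U_i$. Let $E$ be the event that, for every $I\in\mathcal U_i$, all partial derivatives of $f^0_I-P_I$ of order at most two are bounded by $\varepsilon=1/(4b^2s)$. A centered Gaussian measure on a separable Banach space gives positive mass to every ball around an element of its RKHS (Bogachev 1998). Only finitely many pairs of laws and targets occur, so $\Pr(E)\ge c$.

Condition on $f^0$ in $E$. For $j\in\partial i$, we have $\partial f/\partial x^{(j)}\le-1+b\varepsilon<0$, so $i$ is pinned. Also $-3\le\psi_i''\le-1$. For $|\xi|\le1/2$, we have $\psi_i'(0)>0>\psi_i'(1)$. Thus $\psi_i$ has an interior maximizer $z(\xi)$, and the local regret is at least $(x^{(i)}-z(\xi))^2/2$.

Let $\delta=n^{-1/4}/4$, and pair each $(\xi,\zeta)\in[-\frac14,\frac14]^2$ with $(\xi+\delta,\ \zeta-\delta z(\xi))$. This map is injective, preserves Lebesgue measure, and takes values in $[-\frac12,\frac12]^2$.

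The paired objectives differ by $\delta(x^{(i)}-z(\xi))$, so $\mathrm{KL}\le\delta^2Q/\sigma^2$. Their local maximizers are at least $\delta/3$ apart, so (1) applies with $\eta=\delta^2/36$:

$$
Q+Q'\ge\frac{n\delta^2}{72}\,e^{-\delta^2Q/\sigma^2}.
$$

Either $Q\ge\sqrt n$, or the exponential is at least $e^{-1/(16\sigma^2)}$. In both cases $Q+Q'\ge c\sqrt n$.

The density of $(\xi,\zeta)$ is bounded below on $[-\frac12,\frac12]^2$. Integrating over the pairs, averaging over $f^0$, and summing over $\mathcal V$ with Lemma 5 gives $\mathbb ER_n\ge cd\sqrt n$.

Taking $n=1$ shows $\mathbb Ef(x_*)\ge cd$. As in Appendix B, Lemma 6 then gives $\mathbb ER_n\ge cd\min\{n,d\}$. Averaging the two bounds completes the proof. $\square$
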